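# Multiplier-Dependent Lower Bounds for Distributed Dual Subgradient Methods With Coupling Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies deterministic dual methods for convex problems with any number of coupling equality constraints, where each agent outputs a convex combination of its Lagrangian minimizers. The goal is an objective value at most $\epsilon$ above the optimum and a constraint violation at most $\delta$. Let $G$ bound the residuals and $R$ the norm of an optimal multiplier, and assume that $K=G^2/\delta^2>256$ and $\rho=R\delta/\epsilon\ge4$. Fix the size and connectivity period of a time-varying directed network. With the best predetermined nonnegative stepsizes and restarts, the dual subgradient push-sum method needs $\Theta(K\rho)$ rounds if the averaging weights are predetermined, and $\Theta(K\ln\rho)$ rounds if they may be chosen afterwards. The second lower bound extends to all predetermined linear price updates. It loses a factor $\ln\ln\rho$ for nonnegative coefficients and $\ln(K\ln\rho)$ for arbitrary ones. Fully adaptive methods need $\Omega(\ln\ln\rho)$ rounds, and $O(K\ln\ln\rho)$ suffice. In particular, no such method has the pair of multiplier-free rates stated by Gu, Wu, Li and Guo.

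## 1. Introduction

Problems in which several agents share a resource arise in economic dispatch, network utility maximization and distributed control. Dual decomposition is a standard way to solve them. Each agent minimizes its Lagrangian at a local price, the prices are updated from the constraint residuals, and a primal solution is recovered by averaging.

The classical analyses [2, 3] give a one-sided objective bound that is free of the optimal multiplier, and a feasibility bound that depends on it. Consensus-based versions were developed in [4, 5]. Gu, Wu, Li and Guo [1] treated time-varying directed graphs by means of the push-sum protocol [6]. They state an objective error $O(\ln t/\sqrt t)$ and a violation $O(\sqrt{\ln t/t})$, with constants that involve neither the costs nor the multiplier. This would be valuable, since good multiplier bounds are rarely available. However, their feasibility estimate is incorrect as stated (see Section 5). We ask how weak the dependence on the multiplier can be made by better stepsizes, better recovery, or a different method.

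The usual lower bounds for nonsmooth problems [7, 8, 9] concern a single, known distance to the solution. So do the recent studies of fixed-step methods and their certificates [10, 11]. They give only $\Omega(K)$ here. The closest work is on parameter-free minimization, where $\rho$ is the uncertainty in that distance.

Regret lower bounds with a factor $\sqrt{\ln\rho}$ [12] use a function that changes between rounds. Carmon and Hinder [13] proved lower bounds for stochastic oracles, and noted that they knew of no general one for exact oracles. The bound of Mishchenko and Defazio [14] applies only when the number of iterations is $O(\ln\rho)$. Attia and Koren [15] showed that two standard schedules lose a factor $\rho$, and that annealing reduces this to $\sqrt{\ln\rho}$. Bisection over stepsizes gives a doubly logarithmic loss [16].

In this paper, we bound the number of rounds of deterministic methods that output convex combinations of Lagrangian minimizers. The number of constraints is unrestricted. The contributions are as follows.

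i) *Predetermined prices with arbitrary recovery.* For a fixed network size and connectivity period, the method of [1] needs $\Omega(K\ln\rho)$ rounds for every choice of nonnegative stepsizes, even if the best convex combination is selected in hindsight. Restarting it on a geometric grid of stepsizes attains this order. Up to the factors given in the abstract, the bound holds for every linear price update. The proof also shows that no predetermined nonnegative stepsize schedule avoids the factor $\sqrt{\ln\rho}$ in high-dimensional Lipschitz convex minimization, even with exact subgradients and the best iterate.

ii) *Predetermined averaging.* If the weights are also fixed, as in [1], then nonnegative linear price updates need $\Omega(K\rho)$ rounds. This is tight for a fixed network.

iii) *Adaptive prices.* Every method in our model needs $\Omega(\ln\ln\rho)$ rounds, already with one constraint. This is tight for a fixed network and fixed $\delta/G$.

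Section 2 states the problem and assumptions. Section 3 defines the methods and gives the results, which are proved in Section 4. Section 5 treats an economic dispatch example, and Section 6 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $e_k$ is the $k$th unit vector, and $[T]=\{1,\dots,T\}$.

## 2. Distributed optimization with coupling equality constraints

### 2.1. Problem statement and dual decomposition

We consider $m$ agents and the problem

$$
\min_{x_i\in X_i}\ F(x)=\sum_{i=1}^m f_i(x_i)\qquad\text{s.t.}\qquad \sum_{i=1}^m(A_ix_i-b_i)=0\in\mathbb R^p. \tag{1}
$$

Write $F^*$ for its optimal value and $V(x)=\|\sum_i(A_ix_i-b_i)\|$ for the violation. An optimal multiplier $\lambda^*$ is a vector with $F(x)+\lambda^{*\top}\sum_i(A_ix_i-b_i)\ge F^*$ on $X=\prod_iX_i$. Hence

$$
F(x)-F^*\ge-\|\lambda^*\|V(x),\qquad x\in X. \tag{2}
$$

A point $\hat x\in X$ is an *$(\epsilon,\delta)$-solution* if $F(\hat x)-F^*\le\epsilon$ and $V(\hat x)\le\delta$. By (2), its absolute objective error is at most $\max\{\epsilon,\|\lambda^*\|\delta\}$.

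Given a price $\lambda_i[t]$ in round $t$, agent $i$ obtains a *response* and a *residual*,

$$
x_i[t]\in\arg\min_{x_i\in X_i}\{f_i(x_i)+\lambda_i[t]^\top(A_ix_i-b_i)\},\qquad g_i[t]=A_ix_i[t]-b_i. \tag{3}
$$

### 2.2. Assumptions

We keep the setting of [1].

**Assumption 1.** Each $f_i:\mathbb R^{n_i}\to\mathbb R$ is convex and each $X_i$ is nonempty, convex and compact. Moreover, $\|A_ix_i-b_i\|\le G_i$ on $X_i$, with $\sum_iG_i\le G$.

**Assumption 2.** Problem (1) has a feasible point in the relative interior of $X$.

**Assumption 3.** The agents communicate over directed graphs $\mathcal G[t]$ with self-loops and know their out-degrees $d_j[t]$. For every $k\ge0$, the union of $\mathcal G[kB],\dots,\mathcal G[(k+1)B-1]$ is strongly connected.

Set $D[t]_{ij}=1/d_j[t]$ if $j$ sends to $i$ at time $t$, and $D[t]_{ij}=0$ otherwise. This matrix is column-stochastic.

Let $\mathcal P(G,R)$ be the class of instances, of all dimensions, that satisfy Assumptions 1 and 2 and have an optimal multiplier of norm at most $R$. Throughout, the graph sequence is any fixed one satisfying Assumption 3, and

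$$
0<\delta<G/16,\qquad K=G^2/\delta^2,\qquad \rho=R\delta/\epsilon\ge4 .
$$

## 3. Algorithms and main results

### 3.1. Dual methods and linear price updates

A *dual method* runs (3) for $t=1,\dots,T$, after which each agent outputs a convex combination of its own responses. The method is deterministic and learns about the instance only through the responses, their residuals and their costs. It may know $G,R,\epsilon,\delta$ and the whole graph sequence. It *succeeds* if it outputs an $(\epsilon,\delta)$-solution for every instance in $\mathcal P(G,R)$ and every choice of minimizers in (3). It has *fixed averaging* if the weights of the combination do not depend on the instance.

The method DDSG-PS of [1], started from $\mu_i[0]=0$ and $\nu_i[0]=1$, is

$$
\begin{aligned}
&u_i[t]=\sum_jD[t-1]_{ij}\mu_j[t-1],\qquad \nu_i[t]=\sum_jD[t-1]_{ij}\nu_j[t-1],\\
&\lambda_i[t]=u_i[t]/\nu_i[t],\qquad \mu_i[t]=u_i[t]+\beta[t]g_i[t].
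\end{aligned}\tag{4}
$$

A *restart* resets $\mu$ and $\nu$ to their initial values.

A dual method is *linear* if

$$
\lambda_i[t]=\sum_{s<t}\sum_jH^{ij}_{ts}\,g_j[s],
$$

with real coefficients that do not depend on the instance. Only the coefficients of one agent will matter. Put $H_{ts}=H^{11}_{ts}$, with $H_{ts}=0$ for $s\ge t$, and let $a_t=\sum_s|H_{ts}|$.

A linear method is *nonnegative* if all $H_{ts}\ge0$. It is *$\Lambda$-regular*, for $\Lambda\ge1$, if it is nonnegative and there are numbers $\ell_t$ with

$$
a_t\le\ell_t\le\Lambda a_t,\qquad \ell_s\le\ell_t\ \text{ whenever }H_{ts}>0 .
$$

Thus a regular method does not build a price from responses to much larger prices.

**Remark 1.** i) DDSG-PS with any predetermined nonnegative stepsizes and restarts is $m^{2mB+1}$-regular (Lemma 7).

ii) A nonnegative method with nondecreasing $a_t$ is 1-regular. For a single agent, this covers arbitrary nonnegative stepsizes, heavy-ball momentum, and dual averaging with scaling $1/\sqrt t$.

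iii) Gradient tracking is linear, possibly with negative coefficients. Stepsizes computed from the residuals, as in [17], give nonlinear methods.

Our upper bounds use the constant $\Gamma=1+4Bm^{2mB+2}$ and the following procedure.

**Algorithm 1 (restarted DDSG-PS with two-run recovery).**

1. Set $n=\lceil16\Gamma K\rceil$ and $N=\lceil\log_2(\rho/4)\rceil$.
2. For $j=0,\dots,N$, restart (4) and run it for $n$ rounds with the constant stepsize $2^{j+5}m\epsilon/(n\delta^2)$. Let $\hat x^j$ be the uniform average of this run.
3. Flood the local average residuals, labeled by agent, for $mB$ rounds. Every agent computes all $V_j=V(\hat x^j)$.
4. If $V_0\le\delta/2$, output $\hat x^0$. Otherwise take the first $j$ with $V_{j-1}>\delta/2\ge V_j$, and output $\theta\hat x^{j-1}+(1-\theta)\hat x^j$ with $\theta=\delta/(2V_{j-1})$.

### 3.2. Main results

The first theorem concerns the type of recovery used in [1].

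**Theorem 1 (fixed averaging).** If a linear method with fixed averaging succeeds, then $T\ge\sqrt{K\rho}/46$. If it is also nonnegative, then $T\ge K\rho/128$.

The next theorem is the main result. It places no restriction on how the convex combination is chosen.

**Theorem 2 (arbitrary recovery).** If a linear method succeeds, then $T\ge K$ and

$$
T\ge\frac{K\ln\rho}{65\ln Q},
$$

where one may take

- (a) $Q=256\Lambda$ if the method is $\Lambda$-regular;
- (b) $Q=512\,T/K$ if it is nonnegative;
- (c) $Q=32\,T^2$ in general.

The three cases give $\Omega(K\ln\rho/\ln(2\Lambda))$, $\Omega(K\ln\rho/\ln\ln\rho)$ and $\Omega(K\ln\rho/\ln(K\ln\rho))$ rounds. The hard instances in Theorems 1 and 2 are linear programs with $p\le T$.

**Theorem 3 (arbitrary prices).** If a dual method succeeds, even only on the instances with $p=1$, then $2^T\ln(16T)\ge\ln(RG/\epsilon)$. In particular, $T=\Omega(\ln\ln\rho)$.

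**Theorem 4 (upper bounds).** The following methods succeed.

- (i) DDSG-PS with a suitable constant stepsize and uniform averaging, with $T=\lceil2\Gamma K\rho\rceil$.
- (ii) Algorithm 1, which is $m^{2mB+1}$-regular, with $T\le18\Gamma K\log_2\rho$.
- (iii) A variant of Algorithm 1 that finds $j$ by bisection, with $T\le18\Gamma K(3+\log_2\log_2\rho)$.

**Remark 2.** Fix $m$, $B$ and $G$, and consider guarantees whose constants do not depend on $p$.

i) Suppose that a nonnegative linear method has violation $O(1/\sqrt T)$. By Theorem 2(b), $\rho$ is bounded, so its objective guarantee is $\Omega(R/\sqrt T)$, whatever the recovery.

ii) Suppose that a $\Lambda$-regular method, with $\Lambda$ fixed, improves the objective guarantee to $RT^{-1/2-a}$ for some $a>0$. Then $\rho=\Omega(T^a)$, so its violation guarantee is $\Omega(\sqrt{\ln T/T})$. Algorithm 1 attains this pair of rates.

iii) Suppose that we ask for the orders stated in [1], namely $\epsilon=\Theta(\ln T/\sqrt T)$ and $\delta=\Theta(\sqrt{\ln T/T})$. For DDSG-PS with optimized stepsizes and restarts, the largest admissible $R$ is $\Theta(\ln^{3/2}T)$ with fixed averaging and $T^{\Theta(1)}$ with arbitrary recovery. By Theorem 3, no dual method admits all $R$, even for $p=1$.

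The proof of Theorem 2 also applies to unconstrained minimization.

**Corollary 1.** Let $y_1=0$ and $y_{t+1}=y_t-\beta_th'(y_t)$, with predetermined $\beta_t\ge0$. Suppose that $256\le R/r\le e^T$. There are a $G$-Lipschitz convex function $h$ on $\mathbb R^T$, a minimizer $z$ with $\|z\|\le R$, and a choice of subgradients $h'(y_t)$ such that

$$
\min_{t\le T}h(y_t)-h(z)>\frac{G(r+\|z\|)}{27}\sqrt{\frac{\ln(R/r)}{T}} .
$$

## 4. Proof of main results

For the lower bounds we rescale the constraint so that $G=1$. This changes neither $K$, $\rho$, $RG$ nor $\Lambda$.

The hard instance for Theorem 2 is a product of small linear programs. One penalizes prices that are too small for its multiplier, and others penalize prices that are too large. A last one shows that the few remaining rounds cannot balance the constraints.

We first turn a finite list of residuals and costs into an instance.

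**Lemma 1.** Let $\mathcal O\subset\mathbb R^p\times\mathbb R$ be a finite set containing a point $(0,c_0)$. Suppose that $\|z\|\le R$, and that $\|g\|\le1$ and $c+z^\top g\ge c_0$ for all $(g,c)\in\mathcal O$. Given prices $\lambda_1,\dots,\lambda_T$, there is an instance in $\mathcal P(1,R)$ with the following properties. Its optimal value is $c_0$, and all agents other than agent 1 have zero costs and residuals. Every minimizer of $c+\lambda_t^\top g$ over $\mathcal O$ is a response of agent 1 to $\lambda_t$, with residual $g$ and cost $c$.

**Proof.** Let $\bar g$ be the mean of the residuals in $\mathcal O$. Let $X_1$ be the convex hull of $\mathcal O$ and $(-\bar g,M)$, and put $f_1(g,c)=c$, $A_1(g,c)=g$ and $b_1=0$. For $i>1$, let $X_i=\{0\}$ with zero data.

For large $M$, the added point minimizes at none of the given prices and satisfies $M-z^\top\bar g\ge c_0$. Hence $F^*=c_0$ and $z$ is an optimal multiplier. Giving weight $1/2$ to the added point and equal weights to the points of $\mathcal O$ produces a feasible point in the relative interior. ∎

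Now fix the matrix $H$ of a linear method. A *block* consists of a finite set $\mathcal O\ni(0,0)$, a vector $z$ with $c+z^\top g\ge0$ on $\mathcal O$, and points $(g_t,c_t)\in\mathcal O$ such that

$$
(g_t,c_t)\ \text{ minimizes }\ c+\lambda_t^\top g\ \text{ over }\mathcal O,\qquad \lambda_t=\sum_{s<t}H_{ts}g_s .
$$

Its *width* is $\max_{\mathcal O}\|g\|$, and its *slacks* are $\sigma_t=c_t+z^\top g_t\ge0$.

The *product* of several blocks is formed by concatenating the vectors $g$, concatenating the vectors $z$, and adding the costs. It is again a block, because the price update is linear and the minimization separates. Squared widths, squared norms of $z$, and slacks all add.

A block of width at most 1 with $\|z\|\le R$ gives, by Lemma 1, an instance and a run of the method. An output $\hat x$ with weights $w_t$ then satisfies

$$
F(\hat x)-F^*+\|z\|V(\hat x)\ge\sum_tw_t\sigma_t . \tag{5}
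$$

We can discard the unused points other than $(0,0)$ and project $z$ onto the span of the $g_t$. So $p\le T$ suffices.

The next four lemmas construct the blocks, always round by round. For $S\subseteq[T]$, write $H_t(S)=\sum_{s\in S}H_{ts}$.

**Lemma 2.** For $\gamma,q>0$, there is a block of width $\gamma$ with $\|z\|=2\gamma q$ such that $\sigma_t=\gamma^2q$ in each of the following cases:

- (i) $a_t<q$;
- (ii) $H$ is nonnegative, $a_t>6q$, and $H_t(\{s:a_s<q\})\ge3a_t/4$.

**Proof.** Take $\mathcal O=\{(\gamma,-\gamma^2q),\,(0,0),\,(-\gamma,3\gamma^2q)\}$ and $z=2\gamma q$. Both nonzero points have slack $\gamma^2q$. The first is the unique minimizer when $\lambda<\gamma q$, and the third is the unique minimizer when $\lambda>3\gamma q$.

In case (i), $|\lambda_t|\le\gamma a_t<\gamma q$, so $g_t=\gamma$. In case (ii), it follows that $\lambda_t\ge\gamma(3a_t/4-a_t/4)>3\gamma q$. ∎

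The next block is the classical resisting oracle of [7], applied only in selected rounds.

**Lemma 3.** For $W\subseteq[T]$, $\gamma>0$ and $\Delta\ge0$, there is a block of width at most $\gamma$ with $\|z\|=\Delta\sqrt{|W|}/\gamma$ such that $\sigma_t=\Delta$ and $g_t\in\{\gamma e_k:k\in W\}$ for all $t\in W$.

**Proof.** Let $\mathcal O$ consist of $(0,0)$ and the points $(\gamma e_k,0)$, $k\in W$. Put $z=(\Delta/\gamma)\sum_{k\in W}e_k$. Inductively, $\lambda_t$ is supported on the coordinates $k\in W$ with $k<t$.

If $\lambda_t$ has a negative coordinate, choose $\gamma e_k$ for a smallest one. Otherwise the minimum value is zero. In that case choose $\gamma e_t$ if $t\in W$, and $0$ if $t\notin W$. ∎

The last two blocks have multiplier zero, and they force a positive cost when the coefficients are large.

**Lemma 4.** Let $H$ be nonnegative, and let $U,S\subseteq[T]$ be disjoint with $n=|S|\ge1$. Suppose that $H_{ts}>0$ implies $s\in U$ when $t\in U$, and $s\in U\cup S$ when $t\in S$. For $\gamma,\Delta>0$, there is a block of width $\gamma$ with $z=0$ such that $\sigma_t=\Delta$ for every $t\in S$ with $H_t(S)\ge4n\Delta/\gamma^2$.

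**Proof.** Take unit vectors $v_k$, $k\in S$, with pairwise inner products $-1/n$. For example, take $n$ vertices of a regular simplex centered at the origin of $\mathbb R^n$. Let $\mathcal O$ consist of $(0,0)$ and the points $(\gamma v_k/2,0)$ and $(\gamma v_k,\Delta)$.

We show by induction that one can choose $g_t=0$ for $t\in U$, and $g_t=\theta_t\gamma v_t$ with $\theta_t\in\{1/2,1\}$ for $t\in S$. In the other rounds, any minimizer is chosen.

For $t\in U$ we have $\lambda_t=0$, so $(0,0)$ is a minimizer. For $t\in S$, put $Z_t=\sum_{s\in S}H_{ts}\theta_s$. Nonnegativity gives $\lambda_t^\top v_k\ge-\gamma Z_t/n$ for all $k\in S$, with equality for $k=t$. The minimum over $\mathcal O$ is therefore

$$
\min\Big\{-\frac{\gamma^2Z_t}{2n},\ \Delta-\frac{\gamma^2Z_t}{n}\Big\},
$$

and it is attained at one of the two points indexed by $t$. Choose $(\gamma v_t,\Delta)$ exactly when $Z_t\ge2n\Delta/\gamma^2$. Since $Z_t\ge H_t(S)/2$, the claim follows. ∎

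With coefficients of both signs, residuals can cancel. We prevent this by giving each residual a new small coordinate.

**Lemma 5.** For any $H$ and $\gamma,\Delta>0$, there is a block of width at most $\gamma$ with $z=0$ such that $\sigma_t=\Delta$ whenever $a_t\ge64T^2\Delta/\gamma^2$.

**Proof.** Put $\tau=\gamma/(2\sqrt T)$ and $v_0=0\in\mathbb R^T$. Inductively, $\lambda_t$ is supported on the coordinates below $t$. Let $\pi(t)$ minimize $\lambda_t^\top v_s$ over $0\le s<t$, and set $v_t=v_{\pi(t)}+\tau e_t$.

If $\tau\|\lambda_t\|_\infty/4\ge\Delta$, choose $y_t=\pm\tau e_l/4$ with $l<t$ and $\lambda_t^\top y_t=-\tau\|\lambda_t\|_\infty/4$, and set $c_t=\Delta$. Otherwise set $y_t=0$ and $c_t=0$. In both cases, let $g_t=v_t+y_t$.

Let $\mathcal O$ consist of all points $(v_k,0)$ and $(v_k\pm\tau e_l/4,\Delta)$, with $0\le k\le T$ and $l\in[T]$. Its width is at most $\tau\sqrt T+\tau/4\le\gamma$. For $k\ge t$, iterating $\pi$ shows that $\lambda_t^\top v_k=\lambda_t^\top v_s$ for some $s<t$. Thus $v_t$ minimizes $\lambda_t^\top v_k$ over all $k$, and $(g_t,c_t)$ is a minimizer over $\mathcal O$.

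The vectors $v_1,\dots,v_T$ form a basis. Define a linear map $P$ by $Pv_s=e_s$. Then $Pe_s=(e_s-e_{\pi(s)})/\tau$, with $e_0=0$, so $\|Pv\|_1\le2\|v\|_1/\tau$ for all $v$. Consequently,

$$
a_t=\Big\|P\sum_sH_{ts}v_s\Big\|_1\le\frac2\tau\Big(\|\lambda_t\|_1+\frac{\tau a_t}{4}\Big).
$$

This gives $\|\lambda_t\|_\infty\ge\tau a_t/(4T)$. Hence $\tau\|\lambda_t\|_\infty/4\ge\gamma^2a_t/(64T^2)$, which proves the claim. ∎

**Proof of Theorem 1.** Let $w_t$ be the weights of agent 1, and put $q=R/(16\delta)$. Apply Lemma 2 with $\gamma=8\delta$. Then $\|z\|=R$, and rounds with $a_t<q$ have slack $4R\delta$. By (5),

$$
4R\delta\sum_{t:\,a_t<q}w_t\le\epsilon+R\delta\le2R\delta .
$$

So the rounds with $a_t\ge q$ carry weight at least $1/2$. The same weights are used on every instance.

Lemma 5 with $\gamma=1$ and $\Delta=q/(64T^2)$, together with (5), now gives $\epsilon\ge\Delta/2$. This means $T^2\ge K\rho/2048$. In the nonnegative case, use instead Lemma 4 with $U=\emptyset$, $S=[T]$, $\gamma=1$ and $\Delta=q/(4T)$. Again $\epsilon\ge\Delta/2$, which means $T\ge K\rho/128$. ∎

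For Theorem 2 we need a single instance on which every round has a large slack.

**Lemma 6.** Let $Q>1$ be as in one of the cases of Theorem 2, and suppose that $J=\lfloor\ln\rho/\ln Q\rfloor\ge64T/K$. Then there are a block of width less than 1 and a number $\Delta$ such that

$$
\|z\|\le R,\qquad \sigma_t\ge\Delta>\epsilon+\delta\|z\|\quad\text{for all }t\in[T].
$$

**Proof.** *Step 1: a scale with few rounds.* In case (a), take the numbers $\ell_t$ from the definition of regularity. In the other cases, put $\ell_t=a_t$. For $j\ge1$, define

$$
q_j=\frac{\epsilon Q^j}{32\delta^2},\qquad I_j=\{t:q_j\le\ell_t<q_{j+1}\}.
$$

These sets are disjoint, so $\sum_{j=1}^J\sum_{i\ge0}2^{-i}|I_{j+i}|\le2T$. Hence some $j\le J$ satisfies

$$
\sum_{i\ge0}2^{-i}|I_{j+i}|\le\frac{2T}{J}\le\frac1{32\delta^2}. \tag{6}
$$

Fix this $j$. Put $q=q_j$, $\Delta=64\delta^2q=2\epsilon Q^j$ and $U=\{t:\ell_t<q\}$.

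*Step 2: rounds at or below this scale.* The block of Lemma 2 with $\gamma=8\delta$ has slack $\Delta$ on $U$. Its squared width is less than $1/4$, and its multiplier has norm $\Delta/(4\delta)$.

The block of Lemma 3 with $W=I_j$ and $\gamma=1/2$ has slack $\Delta$ on $I_j$. By (6), its multiplier has squared norm at most $\Delta^2/(8\delta^2)$.

*Step 3: rounds above this scale.* The remaining rounds have $\ell_t\ge Qq$. We cover them with blocks that have $z=0$ and total squared width at most $1/2$.

In case (b), use Lemma 4 with empty first set, $S=[T]$ and $\gamma^2=1/2$. Its threshold is $8T\Delta=Qq$. In case (c), use Lemma 5 with $\gamma^2=1/2$. Its threshold is $128T^2\Delta\le Qq$, because $\delta<1/16$.

In case (a), consider each $i\ge1$ with $I_{j+i}\ne\emptyset$, and put $S_i=I_j\cup\dots\cup I_{j+i}$. By regularity, Lemma 4 applies to $U$ and $S_i$. Use it with $\gamma_i^2=2^{-i-1}$. By (6), $|S_i|\le2^i/(32\delta^2)$, so its threshold satisfies

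$$
4|S_i|\Delta/\gamma_i^2\le16\cdot4^iq .
$$

A round $t\in I_{j+i}$ has $a_t\ge Q^iq/\Lambda\ge64\cdot4^iq$, and $a_t=H_t(U)+H_t(S_i)$. If $H_t(S_i)\ge a_t/4$, the $i$th block gives it slack $\Delta$. Otherwise $H_t(U)>3a_t/4$, and the first block of Step 2 gives it slack $\Delta$ by Lemma 2(ii).

*Step 4: the product.* The product of all these blocks has width less than 1, and every slack is at least $\Delta$. Moreover,

$$
\|z\|\le\frac\Delta\delta\sqrt{\frac1{16}+\frac18}\le\frac{\Delta}{2\delta}=\frac{\epsilon Q^j}{\delta}\le\frac{\epsilon\rho}{\delta}=R .
$$

Finally, $\epsilon<\Delta/2$ and $\delta\|z\|\le\Delta/2$. ∎

**Proof of Theorem 2.** Apply Lemma 3 with $W=[T]$, $\gamma=1$ and $\Delta=0$. Every residual is a coordinate vector of $\mathbb R^T$, so every convex combination has norm at least $1/\sqrt T$. Hence $T\ge K$, and in particular $Q>1$.

If $J\ge64T/K$, then Lemma 6 and (5) show that no choice of weights gives an $(\epsilon,\delta)$-solution. Therefore $\ln\rho/\ln Q<J+1<65T/K$. ∎

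**Remark 3.** Suppose that $H_{ts}>0$ for all $s<t$, as for DDSG-PS with positive stepsizes and no restarts. Then Lemma 6 does not rely on tie-breaking. Keep only $(0,0)$ and the $T$ chosen points. Append new coordinates $\eta e_t$ to $g_t$, and lower $c_t$ by $\eta'(T+1-t)$, where $\eta$ is small and $0<\eta'T<\eta^2\min_{s<t}H_{ts}$. In round $t$, every other point is now strictly worse than the chosen one. The strict inequalities of the lemma survive, with $\Delta$ replaced by $\Delta-\eta'T$.

**Proof of Corollary 1.** Let $G=1$ by scaling. The matrix $H_{ts}=\beta_s$, $s<t$, is 1-regular, so $Q=256$. Take $\delta=\sqrt{\ln(R/r)/T}/27$ and $\epsilon=\delta r$. Then $\rho=R/r$ and

$$
J\ge\frac{\ln\rho}{2\ln256}\ge\frac{64\ln\rho}{729}=\frac{64T}{K}.
$$

With the block of Lemma 6, define $h(y)=\max\{-\Delta,\ \max_t(-c_t-g_t^\top y)\}$. At $y_t=\lambda_t$, the piece indexed by $t$ is active and nonnegative, so $-g_t$ is a subgradient. On the other hand, $h(z)=-\Delta=\min h$. Every gap is thus at least $\Delta>\delta(r+\|z\|)$. ∎

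The next proof makes the method perform a binary search over scales. This idea also underlies a stochastic lower bound in [13].

**Proof of Theorem 3.** Suppose that $(R/\epsilon)^{2^{-T}}>16T$. Start with the interval $[l,u]=[\epsilon,R]$ and the set $\mathcal O=\{(1,0)\}$. In round $t$, let $\lambda_t$ be the price of agent 1 and put $r_t=\sqrt{lu}$.

- If $\lambda_t\le r_t$, replace $l$ by $r_t$.
- Otherwise, replace $u$ by $r_t$ and add the point $\big(-1+\tfrac{t}{2T},\ \tfrac{r_t}{2T}\big)$ to $\mathcal O$.

Then answer with a minimizer over the current set. From now on, $l$ and $u$ denote the final values, so $u>16Tl$. After the last round, add the point $(0,l)$. Every point added during the rounds has cost at least $u/(2T)>8l$.

We check that a point $(g,c)$ added after round $t$ does not improve on the answer in that round. If $\lambda_t\le r_t$, then $\lambda_t\le l$ and $c\ge(1-g)l$. So $c+g\lambda_t\ge\lambda_t$, which is the value of $(1,0)$. If $\lambda_t>r_t$, then $c\ge0$ and $g\ge-1+(t+1)/(2T)$. So $c+g\lambda_t$ is at least the value of the point added in round $t$.

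Put $z=u/(4T)$, so that $4l<z\le R$. Every point other than $(0,l)$ satisfies $c+zg\ge z$. By Lemma 1, the answers form a valid run on an instance with $F^*=l$. Any output with $V(\hat x)\le\delta$ then has

$$
F(\hat x)-F^*\ge z(1-\delta)-l>l\ge\epsilon .
$$

So the method does not succeed. ∎

For the upper bounds we use a standard push-sum estimate [6], with a short proof for completeness. Put $\omega=m^{-mB}$ and $\Phi(t,s)=D[t-1]\cdots D[s]$. Within one run, (4) gives

$$
\lambda_i[t]=\sum_{s<t}\sum_j\frac{\beta[s]\,\Phi(t,s)_{ij}}{\nu_i[t]}\,g_j[s]. \tag{7}
$$

**Lemma 7.** Within each run of DDSG-PS, $\omega\le\nu_i[t]\le m$ and

$$
\Big|\frac{\Phi(t,s)_{ij}}{\nu_i[t]}-\frac1m\Big|\le\frac{(1-\omega)^{\lfloor(t-s)/(mB)\rfloor}}{\omega}.
$$

With predetermined nonnegative stepsizes and restarts, the method is $m^{2mB+1}$-regular.

**Proof.** Any $mB$ consecutive rounds contain $m-1$ complete connectivity periods. In each period, the set of agents reached from a given agent grows, unless it is already everything. Thus a product of $mB$ consecutive matrices has all entries at least $\omega$. Multiplication on the right by a column-stochastic matrix preserves this bound. Shorter products have diagonal entries at least $\omega$ because of the self-loops. Hence $\omega\le\Phi(t,s)_{ii}\le1$ and $\omega\le\nu_i[t]\le m$.

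Multiplying a row vector by a column-stochastic matrix does not increase the difference between its largest and smallest entries. A product of $mB$ consecutive matrices contracts this difference by the factor $1-\omega$. Since $\nu[t]=\Phi(t,s)\nu[s]$ and $\sum_j\nu_j[s]=m$, the number $\nu_i[t]/m$ is a convex combination of the entries in row $i$ of $\Phi(t,s)$. This proves the estimate.

By (7), $\omega\beta[s]/m\le H_{ts}\le\beta[s]/\omega$ within a run, and $H_{ts}=0$ across runs. Take $\ell_t=\omega^{-1}\sum_{s<t}\beta[s]$, with the sum over the current run. ∎

**Lemma 8.** Run DDSG-PS for $n$ rounds with constant stepsize $\beta$, and put $\alpha=\beta n/(2m)$. On $\mathcal P(G,R)$, the uniform average $\hat x$ satisfies

$$
F(\hat x)-F^*\le\alpha\Big(\frac{\Gamma G^2}{n}-V(\hat x)^2\Big),\qquad V(\hat x)\le\frac R\alpha+G\sqrt{\frac\Gamma n}. \tag{8}
$$

**Proof.** Write $g[t]=\sum_ig_i[t]$ and $\bar\lambda[t]=(\beta/m)\sum_{s<t}g[s]$. By (7) and Lemma 7, $\|\lambda_i[t]-\bar\lambda[t]\|\le\beta GmB/\omega^2$. Compare each response in (3) with the corresponding part of an optimal solution, and sum over the agents. This gives

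$$
F(x[t])-F^*+\bar\lambda[t]^\top g[t]\le2\beta G^2mB/\omega^2 .
$$

Moreover,

$$
\sum_{t=1}^n\bar\lambda[t]^\top g[t]=\frac\beta{2m}\Big(n^2V(\hat x)^2-\sum_{t=1}^n\|g[t]\|^2\Big).
$$

Averaging over $t$ and using convexity gives the first inequality. Combining it with (2) gives $V(\hat x)^2\le(R/\alpha)V(\hat x)+\Gamma G^2/n$, which implies the second. ∎

**Proof of Theorem 4.** For (i), apply (8) with $n=T$ and $\alpha=2R/\delta$.

For (ii), run $j$ has $\alpha_j=2^{j+4}\epsilon/\delta^2$. By (8),

$$
F(\hat x^j)-F^*\le\alpha_j(\delta^2/16-V_j^2).
$$

In particular, $F(\hat x^0)-F^*\le\epsilon$. Also $\alpha_N\ge4R/\delta$, so $V_N\le\delta/2$ and Step 4 is well defined. If two runs are combined, the violation is at most $\theta V_{j-1}+V_j\le\delta$. Since $\alpha_j=2\alpha_{j-1}$, convexity gives

$$
F(\hat x)-F^*\le\alpha_{j-1}\Big(\frac{\delta^2}{8}-\theta V_{j-1}^2\Big)=\alpha_{j-1}\Big(\frac{\delta^2}{8}-\frac{\delta V_{j-1}}{2}\Big)<0 .
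$$

The number of rounds is $(N+1)n+mB\le18\Gamma K\log_2\rho$. Regularity follows from Lemma 7, with zero prices during flooding.

For (iii), note that any adjacent pair with $V_{j-1}>\delta/2\ge V_j$ will do. Following the idea of [16], perform runs $0$ and $N$ and then bisect, flooding after each run. At most $3+\log_2\log_2\rho$ runs are needed, each taking $n+mB\le18\Gamma K$ rounds. ∎

## 5. An economic dispatch example

The test problem of [1, Section 5] already shows that its feasibility estimate must involve the costs. It has seven generators, a demand of $1575.88$ MW and a total capacity of $1975.88$ MW. Each generator has minimum output zero and a convex quadratic cost that vanishes there, with marginal cost at least $20$.

Multiply all costs by $M>0$, and run DDSG-PS from $\mu[0]=0$ with $\beta[t]=c/\sqrt t$. By (7) and Lemma 7, $|\lambda_i[t]|\le2cG\sqrt t/\omega$. A generator produces nothing while $|\lambda_i[t]|\le20M$. Therefore every average of the responses has violation $1575.88$ for all

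$$
t\le\big(10M\omega/(cG)\big)^2 .
$$

The bound in [1, Theorem 3] does not depend on $M$ and tends to zero, so it fails for large $M$. Its proof uses the inequality $F(\hat x)\ge F^*$, which need not hold at an infeasible point. Here $F(\hat x)=0<F^*$. Lemma 8 provides a valid estimate for constant stepsizes.

## 6. Conclusions

For fixed network parameters and an unrestricted number of constraints, DDSG-PS with optimized predetermined stepsizes and restarts needs $\Theta(K\rho)$ rounds with fixed averaging and $\Theta(K\ln\rho)$ rounds with arbitrary recovery. Adaptive prices reduce the dependence on $\rho$ to $\ln\ln\rho$, and no deterministic dual method in our model removes it.

Three gaps remain. For linear methods that are not regular, Theorem 2 loses a factor $\ln\ln\rho$ or $\ln(K\ln\rho)$, and Theorem 1 loses a square root when coefficients may be negative. For adaptive methods, our bounds match only for fixed $K$. Finally, the network constant $\Gamma$ has not been optimized.
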